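\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QuadraSHAP}{\textsc{QuadraSHAP}}

\title{Shapley Values for Product Games in Linear Work:\\ Dimension-Free Quadrature, Relative Error,\\ and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of computing all $d$ Shapley values of a product game depends on the accuracy $\eta$, measured against each feature's largest marginal contribution. At inverse-polynomial accuracy, \QuadraSHAP{} (Mohammadi et al., 2026) uses about $\sqrt d$ quadrature nodes and $d^{3/2}$ operations in the worst case, and exact FFT-based evaluation uses $O(d\log^2 d)$ operations. We show that $O(d)$ operations and $O(\log d)$ parallel time suffice. For general $\eta$ we construct rules with $O(\log(1/\eta))$ nodes, independently of the dimension and the factors, and an algorithm with $O(d\log^2K)$ work, where $K=2+\min\{d,\ln(1/\eta)/\ln d\}$. For nonnegative factors the same bounds hold, in expectation, with \emph{relative} error $\eta$ in every Shapley value. We also prove lower bounds at every accuracy. The optimal number of nodes is $\Theta(\min\{d,\log(1/\eta)\})$. When linear operations are free, the optimal cost is $\Theta(d\log K)$, even for zero-error randomized algebraic computation trees. In this model, linear work is therefore possible if and only if $\eta\ge d^{-O(1)}$. For signed factors, any relative guarantee costs $\Theta(d\log d)$, as much as exact computation.
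\end{abstract}

\section{Introduction}

The Shapley value~\cite{shapley} divides a prediction among $d$ features by averaging their marginal contributions over exponentially many coalitions. The average is tractable for \emph{product games},
\[
v(\cS)=\prod_{j\in\cS}u_j\prod_{j\notin\cS}\tilde u_j ,
\]
whose weighted sums describe attribution for product kernels, log-link regression, Cox models and odds-scale classifiers~\cite{quadrashap}.

Mohammadi et al.~\cite{quadrashap} write each Shapley value of such a game as the integral of a polynomial over $[0,1]$ and apply Gauss--Legendre (GL) quadrature. Their method, \QuadraSHAP{}, takes $O(dm)$ work and $O(\log d)$ parallel time with $m$ nodes. It is exact for $m=\lceil d/2\rceil$, and it certifies a scaled absolute error $\eta$ with roughly $\frac12\sqrt{\Lambda\ln(1/\eta)}$ nodes when the total relative variation $\Lambda\le 2d$ of the factors is large. Fast polynomial arithmetic gives the exact values in $O(d\log^2d)$ operations; see Wei and Wei~\cite{wei}, who also give linear-time estimates for $u_j\in[0,1]$ whose accuracy depends on the game.

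These results leave open whether the node count must grow with $d$, whether small attributions can be certified to relative accuracy, and how much work a prescribed accuracy requires. The answer to the last question is governed by
\begin{equation}\label{eq:K}
K:=2+\min\Bigl\{d,\ \frac{\ln(1/\eta)}{\ln d}\Bigr\},
\end{equation}
essentially the number of requested digits \emph{in base $d$}. Table~\ref{tab:main} states our main result. Appendix~\ref{app:related} compares it with earlier work and identifies the tools we borrow.

\begin{table}[h]
\centering\small
\caption{Complexity of all $d$ Shapley values at accuracy $\eta\in[0,1/2]$ (Propositions~\ref{prop:work}, \ref{prop:costlb} and~\ref{prop:signed}). Nonlinear cost, defined in Section~\ref{sec:prelim}, is a lower bound on work. The second row is in expectation, with an output that is always correct. The upper bounds in the third row are classical.}
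\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
Factors & Guarantee & Work & Nonlinear cost\\
\midrule
real & absolute & $O(d\log^2K)$ & $\Theta(d\log K)$\\
nonnegative & relative & $O(d\log^2K)$ & $\Theta(d\log K)$\\
real & relative & $O(d\log^2d)$ & $\Theta(d\log d)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The paper makes three contributions.}

\paragraph{First, we remove the dimension from the node budget.}
Restricting GL quadrature to at most two subintervals, chosen from the factors, gives $O(\log(1/\eta))$ nodes. The guarantee is absolute for real factors (Proposition~\ref{prop:abs}) and relative for nonnegative ones (Proposition~\ref{prop:rel}).

\paragraph{Second, we evaluate these rules without visiting every feature at every node.}
On the chosen subintervals, most blocks of factors are nearly constant and can be replaced by polynomials of degree $O(K)$. For each fixed $\gamma$, this gives accuracy $d^{-\gamma}$ in $O(d)$ work and $O(\log d)$ parallel time (Proposition~\ref{prop:work}).

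\paragraph{Third, we prove that the node count and the nonlinear cost are optimal.}
The node bound covers rules tailored to the game (Proposition~\ref{prop:nodelb}). The cost bounds cover all algebraic algorithms, whether or not they use quadrature (Propositions~\ref{prop:costlb} and~\ref{prop:signed}).

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The features are $\cD=\{1,\dots,d\}$ with $d\ge2$. Constants in asymptotic notation are absolute unless a parameter is declared fixed. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Product games.}
Feature $j$ has a present factor $u_j\in\R$ and an absent factor $\tilde u_j\in\R$. We assume $M_j:=\max(|u_j|,|\tilde u_j|)>0$, since otherwise $v\equiv0$. Owen's formula~\cite{owen}, specialized as in~\cite{quadrashap}, gives the Shapley values
\begin{equation}\label{eq:int}
\phi_i=(u_i-\tilde u_i)\int_0^1g_i(t)\,dt,\qquad
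g_i:=\prod_{j\in\cD\setminus\{i\}}T_j,\qquad T_j(t):=(1-t)\tilde u_j+tu_j .
\end{equation}
A \emph{rule} is a list of real nodes $\tau_q$ and weights $\omega_q$, shared by all features. Its output is $\widehat\phi_i=(u_i-\tilde u_i)\sum_q\omega_qg_i(\tau_q)$. Following~\cite{quadrashap}, put
\[
\lambda_j:=\frac{|u_j-\tilde u_j|}{M_j}\le2,\qquad
\Lambda:=\sum_{j\in\cD}\lambda_j,\qquad
A_i:=|u_i-\tilde u_i|\prod_{j\ne i}M_j .
\]
Thus $A_i$ is the largest absolute marginal contribution of feature $i$.

\paragraph{Prescribed accuracy.}
We distinguish two guarantees.

\begin{definition}
Let $0\le\eta\le1/2$. An output has \emph{absolute accuracy} $\eta$ if $|\widehat\phi_i-\phi_i|\le\eta A_i$ for all $i$. It has \emph{relative accuracy} $\eta$ if $|\widehat\phi_i-\phi_i|\le\eta|\phi_i|$ for all $i$.
\end{definition}

The first is the form of the certificate in~\cite{quadrashap}. It gives their $\epsilon$-exactness, $\max_i|\widehat\phi_i-\phi_i|\le\epsilon$, whenever $\eta\max_iA_i\le\epsilon$. The second implies the first, because $|\phi_i|\le A_i$. For $\eta=0$ we read $\ln(1/\eta)=\infty$.

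\paragraph{Model of computation.}
Algorithms use exact real arithmetic with $+,-,\times,\div$, square roots and comparisons, so they unfold into algebraic computation trees~\cite{benor}. Constants depending only on $d$ and $\eta$, such as GL nodes and roots of unity, are given. Additions, subtractions and multiplications by constants are \emph{linear} steps, and the other operations are \emph{nonlinear}. The \emph{work} is the number of all steps, plus $d$ for writing the output. The \emph{nonlinear cost} is the number of nonlinear steps, plus $d$. A \emph{zero-error} algorithm may also draw uniform random numbers. Its output must always meet the guarantee, and its resources are measured in expectation on the worst input.

\paragraph{Gauss--Legendre quadrature.}
For an interval $J$ and $\rho>1$, let $D_\rho(J)$ be the closed complex disk of radius $|J|(\rho+\rho^{-1})/4$ about the midpoint of $J$. It contains the Bernstein ellipse of $J$ with parameter $\rho$. By~\cite[Thm.~19.3]{trefethen}, the GL rule on $J$ with $m\ge3$ nodes satisfies, for every polynomial $g$,
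\begin{equation}\label{eq:gl}
\Bigl|\int_Jg-\sum_q\omega_qg(\tau_q)\Bigr|\le|J|\,C_\rho\,\rho^{-2m}\max_{D_\rho(J)}|g|,
\qquad C_\rho:=\frac{32}{15(1-\rho^{-2})}.
\end{equation}
Its nodes lie in $J$, and its weights are positive with sum $|J|$.

\section{Shapley Values for Product Games via Windowed Quadrature}

A GL rule on all of $[0,1]$ cannot be rescued by a better error analysis. If $u_j=0$ and $\tilde u_j=1$ for all $j$, then $g_i=(1-t)^{d-1}$ has integral $1/d$. The smallest of $m$ GL nodes is of order $m^{-2}$, so the rule returns $e^{-\Omega(d/m^2)}$, and accuracy $1/(2d)$ forces $m=\Omega(\sqrt{d/\log d})$. We therefore place the nodes in \emph{windows}, subintervals that carry almost all of every integral at once.

\subsection{Two Windows for Absolute Accuracy}

A large $\Lambda$ makes the integrands vary quickly, but it also makes them decay away from the endpoints. Windows of length proportional to $1/\Lambda$ balance the two effects.

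\begin{proposition}[Absolute accuracy]\label{prop:abs}
Let the factors be real and $0<\eta\le1/2$. Set
\[
L=1+\ln(1/\eta),\qquad R=\min\{1/2,\,L/\Lambda\},\qquad m=\max\{3,\lceil0.56L\rceil\},
\]
with $R=1/2$ if $\Lambda=0$. The $m$-node GL rules on $[0,R]$ and $[1-R,1]$ together have absolute accuracy $\eta$.
\end{proposition}

In particular, $18$ nodes in total certify $\eta=10^{-6}$, and $44$ certify $\eta=10^{-16}$, for every product game in every dimension.

\subsection{One Window for Relative Accuracy}

The scale $A_i$ can exceed $|\phi_i|$ exponentially. If half the features have $(u_j,\tilde u_j)=(2,1)$ and half have $(1,2)$, then $A_i=2^{d-1}$ while $|\phi_i|\le(3/2)^d$. A relative guarantee must follow the peak of the integrand, which here is at $t=1/2$.

Suppose all factors are nonnegative. Append $T_{d+1}(t)=t$ and $T_{d+2}(t)=1-t$, which keep the peak away from the endpoints, and define on $(0,1)$
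\[
a_j(t):=\frac{T_j'(t)}{T_j(t)},\qquad H(t):=\sum_{j=1}^{d+2}a_j(t).
\]
Call $c\in(0,1)$ a \emph{center} if $|H(c)|\le1$. Given a center, put
\[
s:=\Bigl(\sum_{j=1}^{d+2}a_j(c)^2\Bigr)^{1/2},\qquad
\Psi(r):=\sum_{j=1}^{d+2}\min\bigl\{|a_j(c)|\,r,\ a_j(c)^2r^2\bigr\}.
\]
The function $\Psi$ controls both the decay of the integrands along the real line and their growth in the complex plane.

\begin{proposition}[Relative accuracy]\label{prop:rel}
Let the factors be nonnegative, $0<\eta\le1/2$ and $L=8+\ln(1/\eta)$.
\begin{enumerate}[label=(\roman*),nosep]
\item A zero-error algorithm finds a center $c$ in $O(d)$ work and $O(\log d)$ parallel time.
\item Let $R$ be the first of $2/s,4/s,8/s,\dots$ with $\Psi(R)\ge2L$. The GL rule with $\lceil340L\rceil$ nodes on $J=[c-2R,c+2R]\cap[0,1]$ has relative accuracy $\eta$.
\end{enumerate}
\end{proposition}

Factors may vanish, and their ratios may be arbitrarily large. We have not optimized the constant $340$. Randomness enters only in~(i). Bisection replaces it at $O(d\log d)$ work, and if rounding to integers is allowed, the proof gives a deterministic version with $O(d)$ work.

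\subsection{Blockwise Evaluation and Parallel Complexity}

With the shared evaluator of~\cite{quadrashap}, both rules take $O(d\log(1/\eta))$ work. We can do better because the relative variations of the factors across a window add up to only $O(L\sqrt d)$. Split the features into blocks of size about $d^{1/8}$. Most blocks then vary by at most $d^{-1/8}$, so each Taylor term of a block product gains a fixed power of $d$ in accuracy, and $O(K)$ terms suffice. Only these short polynomials and the few remaining factors are evaluated at the nodes.

\begin{proposition}[Work and parallel time]\label{prop:work}
Let $0\le\eta\le1/2$, and let $K$ be as in~\eqref{eq:K}. With work $O(d\log^2K)$, nonlinear cost $O(d\log K)$ and parallel time $O(\log d\,\log K)$, all $d$ Shapley values can be computed
\begin{enumerate}[label=(\roman*),nosep]
\item to absolute accuracy $\eta$, deterministically, for real factors;
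\item to relative accuracy $\eta$, by a zero-error algorithm, for nonnegative factors.
\end{enumerate}
For $\eta\ge d^{-\gamma}$ with $\gamma$ fixed, the work is $O(d)$ and the parallel time is $O(\log d)$.
\end{proposition}

\section{Matching Lower Bounds}

All hard games below have $\tilde u_j=1$, so they are product games in the narrowest sense of~\cite{quadrashap}. They contain a few \emph{probe} features with fixed factors, whose Shapley values reveal low-order moments of the product of the other factors.

\begin{proposition}[Nodes]\label{prop:nodelb}
Let $1\le p\le d/2$ be an integer and $\eta<2000^{-2p}$. There is a game with factors in $(0,1]$ on which every rule of absolute accuracy $\eta$ has at least $p$ nodes.
\end{proposition}

Together with Propositions~\ref{prop:abs} and~\ref{prop:rel} and the exact rule with $\lceil d/2\rceil$ nodes, this shows that the worst-case node count is $\Theta(\min\{d,\log(1/\eta)\})$ in both of our settings.

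For general algorithms, we show that approximate probe values certify that every other factor lies near one of $K^{\Omega(1)}$ prescribed values. The inputs passing this test form $K^{\Omega(d)}$ separate regions, and a small computation tree cannot produce so many.

\begin{proposition}[Nonlinear cost]\label{prop:costlb}
For $0\le\eta\le1/2$, every deterministic or zero-error algorithm with absolute accuracy $\eta$ on all games with $\tilde u_j=1$ and $u_j\in(0,1]$ has nonlinear cost $\Omega(d\log K)$.
\end{proposition}

The bound applies to relative accuracy as well, since that guarantee is stronger. Hence, in both settings of Proposition~\ref{prop:work}, a sequence of tolerances $\eta(d)$ admits $O(d)$ work \emph{if and only if} $\eta(d)\ge d^{-O(1)}$. Our last result shows that the sign condition in Proposition~\ref{prop:work}(ii) cannot be dropped.

\begin{proposition}[Signed factors]\label{prop:signed}
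For $0\le\eta\le1/2$, the optimal nonlinear cost of relative accuracy $\eta$ for real factors is $\Theta(d\log d)$, for deterministic and for zero-error algorithms.
\end{proposition}

\section{Consequences for Multiplicative Models}

For a model with $n_c$ multiplicative components and $n_b$ background points, the empirical interventional game is a weighted sum $\sum_rw_rv^{(r)}$ of $n_cn_b$ product games~\cite{quadrashap}. Baseline and neutral-factor attribution have $n_b=1$. Apply Proposition~\ref{prop:work}(i) to each summand with its own windows. By linearity, the error for feature $i$ is at most $\eta\sum_r|w_r|A_i^{(r)}$. The result is therefore $\epsilon$-exact once
\[
\eta A_{\max}\le\epsilon,\qquad A_{\max}:=\max_i\sum_r|w_r|A^{(r)}_i,
\]
which is the scale used in~\cite{quadrashap}. The work is $O(n_cn_b\,d\log^2K)$ and the parallel time is $O(\log d\,\log K+\log(n_cn_b))$. When $A_{\max}/\epsilon$ is polynomial in $d$, this is constant work per entry of the factor tables.

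For nonnegative factors, part~(ii) improves the error to $\eta\sum_r|w_r\phi_i(v^{(r)})|$ with the same expected work. This is a relative guarantee for the sum whenever its terms have a common sign.

\section{Conclusion}

Product games need $\Theta(\min\{d,\log(1/\eta)\})$ quadrature nodes and nonlinear cost $\Theta(d\log K)$, and linear work is attainable exactly down to inverse-polynomial accuracy. For unbounded $K$, a factor $\log K$ remains between our upper and lower bounds on total work. We do not know whether a center can be found in linear work with neither randomness nor rounding. Like the certificate of~\cite{quadrashap}, our guarantees assume exact arithmetic, and we report no experiments. The cost lower bounds do not cover machines with unit-cost rounding or transcendental functions.

\appendix

\section{Relation to Earlier Work}\label{app:related}

\paragraph{Quadrature for Shapley values.}
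TreeGrad-Shap~\cite{treegrad}, Quadrature-TreeSHAP~\cite{qtree} and \QuadraSHAP{}~\cite{quadrashap} all integrate over $[0,1]$ by GL quadrature. The eight-node budget of~\cite{qtree} is empirical. From~\cite{quadrashap} we take the quantities $\Lambda$ and $A_i$, the factorwise bound in the complex plane, and prefix--suffix evaluation. Integrating only near a peak is the idea of Laplace's method. Our center and local scale are one-dimensional versions of the analytic center and local norm of interior-point theory~\cite{nn}.

\paragraph{Fast evaluation.}
For $\tilde u_j=1$ and $u_j\in[0,1]$, Wei and Wei~\cite{wei} use truncated expansions when the total variation is small and a corrected exponential approximation when it is large. They also discuss the exact $O(d\log^2d)$ method and state the difference identity used in Proposition~\ref{prop:nodelb}. Our linear bound holds for any fixed polynomial accuracy, uniformly over the factors. Compressing groups of terms into short expansions comes from the fast multipole method~\cite{fmm}. Combining such expansions with fast polynomial arithmetic is due to Pan, Reif and Tate~\cite{prt}; see also~\cite{reif}. Lemma~\ref{lem:tree} is a truncated form of the standard transposed product tree~\cite{tellegen}. The additional step here is the $O(L\sqrt d)$ bound on variation within a window, which divides the expansion length by $\log d$.

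\paragraph{Lower bounds.}
Strassen~\cite{strassen} proved an $\Omega(d\log d)$ bound for the exact elementary symmetric functions. We use the component-counting theorem of Ben-Or~\cite{benor}. Cucker and Grigoriev~\cite{cucker} proved lower bounds for trees that approximate piecewise polynomial functions. We know of no earlier accuracy-dependent lower bound for product games.

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:abs}}

Dividing each $T_j$ by $M_j$, we may assume $M_j=1$. We must show that $g_i$ is integrated with error at most $\eta$.

\paragraph{Between the windows.}
Put $\tau=\min(t,1-t)$. After a sign change and a reflection $t\mapsto1-t$ if needed, a given factor is $T_j(t)=1-\lambda_jt$. On $[0,1]$ it satisfies $T_j\le1-\lambda_j\tau$ and $-T_j=(\lambda_j-1)-\lambda_j(1-t)\le1-\lambda_j\tau$. Hence
\[
|g_i(t)|\le e^{-(\Lambda-\lambda_i)\tau}\le e^{1-\Lambda\tau}.
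\]
If $R<1/2$, then $\Lambda R=L$, so $|g_i|\le e^{1-L}=\eta$ on $[R,1-R]$. In all cases the omitted integral is at most $(1-2R)\eta$ in absolute value.

\paragraph{On the windows.}
For either window $J$, the disk $D_5(J)$ has radius $1.3R$. At the midpoint of $J$ we have $|T_j|=\max_J|T_j|-\lambda_jR/2$, so $|T_j|\le1+0.8\lambda_jR$ on the disk. Thus $|g_i|\le e^{0.8L}$ there. Since $C_5=20/9<e$ and $0.56\ln25>1.8$, the bound~\eqref{eq:gl} is at most $Re^{1+0.8L-1.8L}=R\eta$. The three errors add up to at most $\eta$. \qed

\subsection*{Proof of Proposition~\ref{prop:rel}(i)}

Let $n=d+2$. Nonnegativity gives $-1/(1-t)\le a_j(t)\le1/t$. Also $H'=-\sum_ja_j^2<0$. Using $a_{d+1}(t)=1/t$, we get $H(1/n)\ge n-(n-1)/(1-1/n)=0$, and symmetrically $H(1-1/n)\le0$. Between these two points, $|H|\le n^2$ and $|H'|\le n^3$. Bisection therefore finds a center with $O(\log n)$ evaluations of $H$, and we may assume that $n$ is large.

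\paragraph{A first bracket.}
Put $\kappa=\lceil n^{1/10}\rceil$. Cut $[1/n,1-1/n]$ into $20$ intervals, on each of which $t/(1-t)$ varies by a factor of at most $\kappa$. Evaluating $H$ at their endpoints gives one of them, $[t_-,t_+]$, with $H(t_-)\ge0\ge H(t_+)$. On it, $t$ and $1-t$ each vary by a factor of at most $\kappa$, hence so does every $T_j$. Consequently $|H'|$ varies by a factor of at most $\kappa^2$. These facts persist on subintervals. We now shrink the gap $\Delta=H(t_-)-H(t_+)\le2n^2$.

\paragraph{One round.}
Divide the current bracket into $\kappa^3$ equal steps. Over each step, $H$ changes by at most $\Delta/\kappa$. Let $\sigma=\sum_ja_j(t_-)^2$, and draw an index $j$ with probability $a_j(t_-)^2/\sigma$. The identity $a_j(t_-)-a_j(t)=(t-t_-)\,a_j(t_-)^2\,T_j(t_-)/T_j(t)$ gives
\[
H(t)=H(t_-)-(t-t_-)\,\sigma\,\E X_t,\qquad X_t:=T_j(t_-)/T_j(t)\in[1/\kappa,\kappa].
\]
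Note that $\operatorname{Var}X_t\le\kappa\,\E X_t\le\kappa^2(\E X_t)^2$. Define $\widehat H$ by replacing $\E X_t$ with its average over $2\kappa^7$ independent indices. By Chebyshev's inequality, this average has relative error above $1/\kappa$ with probability at most $1/(2\kappa^3)$. The estimate at $t_-$ is exact. So, with probability at least $1/2$, we have $|\widehat H-H|\le\Delta/\kappa$ at every grid point.

Let $t_-'$ be the last grid point with $\widehat H\ge\Delta/\kappa$, or $t_-$ if there is none. Let $t_+'$ be the first with $\widehat H\le-\Delta/\kappa$, or $t_+$ if there is none. On the event above, comparison with the neighboring grid points gives
\[
0\le H(t_-')\le3\Delta/\kappa,\qquad -3\Delta/\kappa\le H(t_+')\le0 .
\]
Check these inequalities by evaluating $H$ exactly. Adopt $[t_-',t_+']$ if they hold, and otherwise repeat the round.

Each success multiplies $\Delta$ by at most $6/\kappa\le n^{-1/20}$. After $O(1)$ successes, $\Delta\le1$ and $t_-$ is a center. Indices are drawn by binary search in prefix sums, so a round takes $O(n+\kappa^7\log n+\kappa^{10})=O(n)$ work and $O(\log n)$ parallel time. The expected number of rounds is $O(1)$.

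\paragraph{The variant with rounding.}
The quantity $1/X_t$ is a convex combination of $1$ and $T_j(t_+)/T_j(t_-)\in[1/\kappa,\kappa]$, with coefficients depending only on $t$. Round this ratio up to a multiple of $\kappa^{-2}$. This changes $X_t$ by a relative amount of at most $1/\kappa$ and leaves at most $\kappa^3$ distinct ratios. Summing the probabilities of equal ratios yields an $\widehat H$ that is always accurate enough, in $O(n+\kappa^6)$ work. \qed

\subsection*{Proof of Proposition~\ref{prop:rel}(ii)}

Write $a_j=a_j(c)$ and $\chi(y)=\min(y,y^2)$. The appended factors give $s\ge\max\{1/c,1/(1-c)\}\ge2$. We have $\Psi(1/s)=1$, and $x\Psi(r)\le\Psi(xr)\le x^2\Psi(r)$ for $x\ge1$. By the choice of $R$, it follows that $sR/2\le\Psi(R/2)<2L$. Therefore
\begin{equation}\label{eq:R}
sR<4L,\qquad 2L\le\Psi(R)<8L .
\end{equation}
We use two elementary inequalities:
\begin{equation}\label{eq:logs}
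\ln(1+y)\le y-\tfrac14\chi(|y|)\quad(y>-1),\qquad
\ln|1+z|\le\operatorname{Re}z+2\chi(|z|)\quad(z\in\mathbb C).
\end{equation}
The first follows from $y-\ln(1+y)\ge y^2/(2+2|y|)$. For the second, $\ln|1+z|$ is at most both $\operatorname{Re}z+|z|^2/2$ and $|z|\le\operatorname{Re}z+2|z|$.

Fix $i$ and put
\[
G(w):=\frac{g_i(c+w)}{g_i(c)}=\prod_{j\le d,\ j\ne i}(1+a_jw).
\]
Every $1+a_jw$, $j\le d+2$, is nonnegative on $I=[-c,1-c]$.

\paragraph{The integral is at least $1/s$.}
For $|w|\le1/s$, both $\pm w$ lie in $I$, and $G(w)G(-w)=\prod(1-a_j^2w^2)\ge1-s^2w^2$. By the arithmetic--geometric mean inequality,
\[
\int_IG\ge2\int_0^{1/s}\sqrt{1-s^2w^2}\,dw=\frac{\pi}{2s}>\frac1s .
\]

\paragraph{Outside the window.}
For $w\in I$ we have $1+a_jw/2\ge1/2$. Restoring the three factors $j=i,d+1,d+2$ and applying~\eqref{eq:logs} with $|H(c)w|\le1$ gives
\[
G(w/2)\le8\prod_{j=1}^{d+2}(1+a_jw/2)\le8\exp\bigl(\tfrac12-\tfrac14\Psi(|w|/2)\bigr).
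\]
Since $1+y\le(1+y/2)^2$, we have $G(w)\le G(w/2)^2$. For $|w|\ge2R$, \eqref{eq:R} gives $\Psi(|w|/2)\ge L|w|/R$, so $G(w)\le64e\cdot e^{-L|w|/(2R)}$. The omitted integral is thus at most
\[
2\cdot64e\cdot\frac{2R}{L}\,e^{-L}\le\frac{1024e\cdot e^{-L}}{s}.
\]

\paragraph{On the window.}
If $c+w\in D_2(J)$, then $|w|\le\frac98|J|\le5R$. Moreover,
\[
\Bigl|\sum_{j\le d,\ j\ne i}a_j\Bigr|=|H(c)-a_i-a_{d+1}-a_{d+2}|\le1+\sqrt3\,s\le3s .
\]
By~\eqref{eq:R} and~\eqref{eq:logs}, $\ln|G(w)|\le15sR+2\Psi(5R)\le460L$. Now apply~\eqref{eq:gl} with $C_2<3$, $|J|\le16L/s$ and $340\ln4>471$. The quadrature error is at most $48Le^{-11L}/s\le e^{-L}/s$.

The total relative error is at most $(1024e+1)e^{-L}<e^{8-L}=\eta$. \qed

\subsection*{Proof of Proposition~\ref{prop:work}}

\begin{lemma}[Truncated product tree]\label{lem:tree}
Let $(\ell_j)_{j\in\cB}$ be affine polynomials, let $k\ge2$, and write $P_U=\prod_{j\in U}\ell_j\bmod x^k$. One can compute $P_\cB$ and then, given the values $\cF(x^h)$, $h<k$, of a linear functional, all numbers $\cF(P_{\cB\setminus\{i\}})$. This takes $O(|\cB|\log^2k)$ steps, of which $O(|\cB|\log k)$ are nonlinear, and parallel time $O(\log(2|\cB|)\log k)$.
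\end{lemma}

\begin{proof}
Split $\cB$ along a balanced binary tree and compute $P_U$ at each node from the leaves upward. Then, from the root downward, compute
\[
f_U(h):=\cF(x^hP_{\cB\setminus U}\bmod x^k),\qquad 0\le h<\min(k,|U|).
\]
If $U$ has children $U'$ and $U''$, then $f_{U'}(h)=\sum_l([x^l]P_{U''})\,f_U(h+l)$, summed over $l\le|U''|$ with $h+l<k$. Here $h+l<|U|$, so all needed values are available. At a leaf, $f_{\{i\}}(0)$ is the desired output.

In both passes, a node requires $O(1)$ polynomial products of length $\nu=O(\min(k,|U|))$. By the FFT, each takes $O(\nu\log\nu)$ steps, $O(\nu)$ of them nonlinear, and parallel time $O(\log\nu)$. The lengths sum to $O(|\cB|)$ over all nodes with $|U|\ge k$, and to $O(|\cB|)$ on each of the $O(\log k)$ remaining levels.
\end{proof}

\paragraph{Very high accuracy.}
Lemma~\ref{lem:tree} with $\cB=\cD$, $\ell_j=T_j$, $k=d$ and $\cF(x^h)=1/(h+1)$ evaluates~\eqref{eq:int} exactly. This meets the claimed bounds if $d$ is bounded, or if $\ln(1/\eta)>d^{1/16}$, since then $\log K=\Theta(\log d)$. So assume that $d$ is large and $\ln(1/\eta)\le d^{1/16}$.

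\paragraph{Constructing the rule.}
Take the rule of Proposition~\ref{prop:abs} in case~(i) and that of Proposition~\ref{prop:rel} in case~(ii), with tolerance $\eta/2$. It has $m=O(L)$ nodes, where $L=O(d^{1/16})$. It can be built in $O(d)$ work and $O(\log d)$ parallel time. Only the search for $R$ in case~(ii) needs comment. By~\eqref{eq:R}, it suffices to test the $O(\log L)$ candidates $r<4L/s$. The indices with $|a_j(c)|\le s/(4L)$ contribute $r^2\sum a_j(c)^2$ to each such $\Psi(r)$, and this sum is computed once. At most $16L^2$ other indices remain.

\paragraph{Normalizing a window.}
In case~(i), let $\ell_j(x)$ be $T_j(Rx)/M_j$ or $T_j(1-Rx)/M_j$, according to the window. In case~(ii), let $\ell_j(x)=T_j(c+2Rx)/T_j(c)$. The leave-one-out products of the normalizing constants take $O(d)$ work by prefix and suffix scans. It remains to approximate $\sum_q\omega_q\prod_{j\ne i}\ell_j(x_q)$ for all $i$, where $x_q\in[-1,1]$ are the transformed nodes.

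Write $\ell_j=\alpha_j+\beta_jx$. In case~(i), $|\ell_j(x_q)|\le1$ and $\sum_j|\beta_j|=\Lambda R\le L$. In case~(ii), $\alpha_j=1$, $\ell_j(x_q)\ge0$, and $\sum_j|\beta_j|\le2Rs\sqrt d$ by Cauchy--Schwarz. In both cases,
\[
|\alpha_j|\le1,\qquad \sum_{j\in\cD}|\beta_j|\le8L\sqrt d .
\]

\paragraph{Blocks.}
Put $\theta=d^{-1/8}\le1/2$. Split $\cD$ into $O(d^{7/8})$ consecutive blocks of size at most $\lceil d^{1/8}\rceil$. Call a block \emph{light} if its $|\beta_j|$ sum to at most $\theta$. There are at most $8L\sqrt d/\theta$ other blocks, and they contain $O(Ld^{3/4})$ features. The \emph{groups} are the light blocks together with these features, taken singly.

Let $k$ be the least integer with $8d\theta^k\le\eta/4$. Then $k\ge2$, $k=O(K)$ and $k=O(L)$. Compute $P_\cB$ for each group $\cB$, and evaluate it at all nodes. By prefix and suffix scans, form
\[
Y_{\cB,q}=\prod_{\cB'\ne\cB}P_{\cB'}(x_q),\qquad\text{and then}\qquad
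\cF_\cB(x^h)=\sum_q\omega_qY_{\cB,q}\,x_q^h ,
\]
for $h<k$ if $\cB$ is a light block and for $h=0$ otherwise. For $i\in\cB$, return $\cF_\cB(P_{\cB\setminus\{i\}})$.

The steps involving nodes take $O\bigl(m(kd^{7/8}+Ld^{3/4})\bigr)=O(L^2d^{7/8})=O(d)$ work and $O(\log d)$ parallel time. Lemma~\ref{lem:tree} performs the other steps within the claimed bounds.

\paragraph{Error.}
Let $U$ be a subset of a light block. The coefficient of $x^h$ in $\prod_{j\in U}\ell_j$ is at most $\theta^h$ in absolute value. Truncation therefore changes this product by at most $2\theta^k$ on $[-1,1]$. Single features are not truncated.

In case~(i), all untruncated products have modulus at most $1$ at the nodes. Each leave-one-out product thus changes by at most $(1+2\theta^k)^d-1\le\eta/4$. The weights of both windows sum to at most $1$, so the absolute accuracy is at most $\eta/2+\eta/4$.

In case~(ii), $\prod_{j\in U}\ell_j\ge1-\theta\ge1/2$ on $[-1,1]$, so each truncation has relative error at most $4\theta^k$. Each leave-one-out product has relative error at most $(1+4\theta^k)^d-1\le8d\theta^k\le\eta/4$. All terms are nonnegative, so this bound passes to the sum over nodes. The relative accuracy is at most $(1+\eta/2)(1+\eta/4)-1\le\eta$. \qed

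\subsection*{Proof of Proposition~\ref{prop:nodelb}}

From here on $\tilde u_j=1$, and any feature not mentioned has $u_j=1$, so that $T_j\equiv1$. A \emph{probe set} of size $p$ consists of features with $u_k=1-1/r_k$, where $r_1<\dots<r_p$ lie in $(1,2]$ with spacing $1/p$. Thus $T_k(t)=1-t/r_k$. Let
\[
B_k(t):=\prod_{l\le p,\ l\ne k}(1-t/r_l),
\]
which takes values in $[0,1]$ on $[0,1]$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$.

\begin{lemma}[Probes]\label{lem:probe}
Every real polynomial $Q$ of degree less than $p$ satisfies $\max_{|z|\le2}|Q(z)|\le22^p\|Q\|$, and $Q=\sum_kc_kB_k$ with $\sum_k|c_k|\le500^p\|Q\|$.
\end{lemma}

\begin{proof}
By Laplace's integral, the Legendre polynomial of degree $h$ has modulus at most $(|x|+|x^2-1|^{1/2})^h\le11^h$ for complex $|x|\le5$. Expand $Q$ in the orthonormal Legendre basis of $[0,1]$ and take $x=2z-1$. Cauchy--Schwarz gives
\[
|Q(z)|\le11^p\Bigl(\sum_{h<p}(2h+1)\Bigr)^{1/2}\|Q\|=p\,11^p\|Q\|\le22^p\|Q\|.
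\]
Lagrange interpolation gives $c_k=Q(r_k)/B_k(r_k)$, and
\[
|B_k(r_k)|\ge\frac{(k-1)!\,(p-k)!}{(2p)^{p-1}}\ge\frac{(p-1)!}{(4p)^{p-1}}\ge(4e)^{-p}\ge11^{-p}.
\]
Hence $\sum_k|c_k|\le p\,242^p\|Q\|\le500^p\|Q\|$.
\end{proof}

Take two probe sets, with $r_k=1+k/p$ and $r_l'=1+(l-\frac12)/p$, and mark the second by primes. Then $|u_k-u_l'|\ge1/(8p)$, and all $A_i\le1$. Since $(u_k-1)T_l'-(u_l'-1)T_k=u_k-u_l'$, we have
\[
(u_k-1)g_k-(u_l'-1)g_l'=(u_k-u_l')B_kB_l' .
\]
Let $\mathcal E(g)=\int_0^1g-\sum_q\omega_qg(\tau_q)$ be the error of a rule with absolute accuracy $\eta$. The identity gives $|\mathcal E(B_kB_l')|\le16p\eta$.

Suppose the rule has fewer than $p$ nodes. Let $Q$ be $\prod_q(t-\tau_q)$, scaled so that $\|Q\|=1$. Then $\mathcal E(Q^2)=1$. Expand one copy of $Q$ in the $B_k$ and the other in the $B_l'$. Lemma~\ref{lem:probe} gives $1\le16p\cdot500^{2p}\eta\le2000^{2p}\eta$, a contradiction. \qed

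\subsection*{Proof of Proposition~\ref{prop:costlb}}

We use Ben-Or's theorem~\cite{benor} (see also~\cite[Ch.~11]{bcs}): \emph{if an algebraic computation tree decides membership in $W\subseteq\R^n$ with at most $h$ nonlinear steps on every path, then $W$ has at most $2^{O(h+n)}$ connected components.}

Let $\Gamma\ge d$ be the nonlinear cost of the algorithm, and put
\[
N=\Bigl\lfloor\min\Bigl\{\sqrt d,\ \frac{\ln(1/\eta)}{12\ln d}\Bigr\}\Bigr\rfloor\ \ge\ \Bigl\lfloor\frac{\sqrt{K-2}}{12}\Bigr\rfloor .
\]
For bounded $K$ the claim follows from $\Gamma\ge d$. We may therefore assume that $K$, $N$ and $d$ are large, and it suffices to prove $\Gamma=\Omega(d\log N)$. Set $\beta=d^{-12N}$, so that $\eta\le\beta$.

\paragraph{The games.}
Take $p=4N$ probes with $r_k=1+k/p$. Let $n\ge d/2$ be the largest multiple of $N$ not exceeding $d-p$. For $y\in[0,1]^n$, give $n$ further features the present factors $1-d^{-4}y_j$. The Shapley value of probe $k$ is
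\begin{equation}\label{eq:probe}
\phi_k(y)=-\frac1{r_k}\int_0^1B_kE_y,\qquad E_y(t):=\prod_{j=1}^n(1-d^{-4}y_jt).
\end{equation}
Let $Y$ be the set of vectors in which each of $1/N,2/N,\dots,1$ occurs exactly $n/N$ times. All $y\in Y$ give the same polynomial $E_*$ and the same probe values $\phi_k^*$. The number $|Y|$ is the largest of at most $(n+1)^N$ multinomial coefficients with sum $N^n$. Since $N\le\sqrt d$,
\begin{equation}\label{eq:count}
\ln|Y|\ge n\ln N-N\ln(n+1)\ge\tfrac d2\ln N-O(d).
\end{equation}

\paragraph{The probes separate the points of $Y$.}
We claim that if $y\in[0,1]^n$ and $|\phi_k(y)-\phi_k^*|\le2\eta$ for all $k\le p$, then no coordinate of $y$ equals a midpoint $(a+\frac12)/N$ with $a$ an integer.

Let $F=E_y-E_*$ and $Q=F\bmod t^p$. The coefficients of $t^h$ in $E_y$ and $E_*$ both lie between $0$ and $(-1)^hd^{-3h}$. Hence $|F-Q|\le2d^{-3p}=2\beta$ on the closed unit disk. By~\eqref{eq:probe}, $|\int_0^1B_kQ|\le4\eta+2\beta\le6\beta$. Lemma~\ref{lem:probe} now gives
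\[
\|Q\|^2=\sum_kc_k\int_0^1B_kQ\le6\beta\cdot500^p\|Q\|.
\]
By the first part of that lemma, $|F|\le C^N\beta$ on the closed unit disk, for an absolute constant $C$.

On this disk, $E_y$ and $E_*$ stay within distance $1/2$ of $1$, where the principal logarithm is $2$-Lipschitz. Thus $|\log E_y-\log E_*|\le2C^N\beta$. Also
\[
\log E_y(z)=-\sum_{h\ge1}\frac{d^{-4h}S_h(y)}{h}z^h,\qquad S_h(y):=\sum_{j=1}^ny_j^h .
\]
Let $S_h^*$ be the common value of $S_h$ on $Y$. Cauchy's coefficient estimate yields
\[
|S_h(y)-S_h^*|\le2h\,d^{4h}C^N\beta\le4NC^Nd^{-4N},\qquad1\le h\le2N .
\]
The polynomial $Z(x)=\prod_{a=1}^N(x-a/N)^2$ is nonnegative and has degree $2N$. The absolute values of its coefficients sum to at most $4^N$, and $\sum_jZ(y_j)$ vanishes on $Y$. Therefore our $y$ satisfies
\[
\sum_{j=1}^nZ(y_j)\le4^N\cdot4NC^Nd^{-4N}\le(16C/d^4)^N .
\]
At a midpoint, $Z\ge(2N)^{-2N}\ge(4d)^{-N}$. This exceeds the last bound once $d^3>64C$, which proves the claim.

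\paragraph{Counting components.}
On each $y\in Y$, the algorithm finishes within nonlinear cost $2\Gamma$ with probability at least $1/2$. By averaging, we can fix its random choices so that it does so on at least half of $Y$. Consider the following deterministic tree on input $y\in\R^n$. It checks that $y\in[0,1]^n$, runs the algorithm, and rejects if the run does not finish within cost $2\Gamma$. Otherwise it accepts exactly when $|\widehat\phi_k-\phi_k^*|\le\eta$ for every probe. Each path has $O(\Gamma)$ nonlinear steps.

Since $A_k\le1$, every completed run has $|\widehat\phi_k-\phi_k(y)|\le\eta$. So the accepted set $W$ contains at least half of $Y$, and the claim applies to every point of $W$. A connected set containing two distinct points of $Y$ has a coordinate projection that contains a midpoint. Hence $W$ has at least $|Y|/2$ components. Ben-Or's theorem and~\eqref{eq:count} give $\frac d2\ln N=O(\Gamma+d)=O(\Gamma)$. \qed

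\subsection*{Proof of Proposition~\ref{prop:signed}}

The exact algorithm in the proof of Proposition~\ref{prop:work} has nonlinear cost $O(d\log d)$.

For the lower bound, take $p=\lfloor d/2\rfloor$ probes and $p$ further features with present factors $1-y_j$, where $y\in\R^p$. Then~\eqref{eq:probe} holds with $E_y(t)=\prod_{j\le p}(1-y_jt)$. By Lemma~\ref{lem:probe}, all probe values vanish exactly when $E_y$ is orthogonal on $[0,1]$ to every polynomial of degree less than $p$. Since $\deg E_y\le p$ and $E_y(0)=1$, this means that $E_y$ is the shifted Legendre polynomial of degree $p$, normalized at $0$. That polynomial has $p$ distinct roots in $(0,1)$. The solution set $Y$ therefore consists of the $p!$ orderings of their reciprocals.

Under relative accuracy $\eta<1$, an output is zero if and only if the true value is zero. Given an algorithm of nonlinear cost $\Gamma$, fix its random choices and cut it off at cost $2\Gamma$ as above. Accept when all probe outputs are zero. The accepted set is contained in $Y$ and has at least $p!/2$ points, each a component. Ben-Or's theorem gives $\ln(p!/2)=O(\Gamma+d)=O(\Gamma)$, so $\Gamma=\Omega(d\log d)$. \qed

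\end{document}
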